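# Tight Composition Theorems for the Weakest Composable Notion of Differential Obliviousness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differential obliviousness (DO) requires the access patterns of an algorithm to be differentially private. It does not survive feeding one algorithm's output to another. Its refinement, neighbor-preserving DO (NPDO), satisfies both basic composition (Zhou, Shi, Chan and Maimon, Eurocrypt'23) and advanced composition (Zhou, Zhao, Chan and Shi, ITCS'24). We ask whether the second theorem is a consequence of the first.

We identify the weakest refinement of DO that satisfies basic composition, and determine its $k$-fold composition law, including the leading constants. Let $L=\ln(1/\delta')$, where $\delta'$ is the failure probability. The worst-case privacy loss of $k$ stages with parameter $\epsilon$ is asymptotically $k\epsilon$ until $k=L/\epsilon$, so advanced composition at first gains nothing. It then stays on the plateau $L+k\epsilon^2$ until $k=2L/\epsilon^2$. From there on it equals the classical value $\epsilon\sqrt{2kL}+k\epsilon^2/2$. Thus basic composition implies advanced composition up to an additive $O(L)$, and this term is necessary.

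We also show that Rényi composition survives, up to constants, at every order below 2 and fails at every order above 2. Finally, an algorithm is NPDO exactly when it composes with successors that may also read its input.

## 1 Introduction

Differential obliviousness was introduced by Chan, Chung, Maggs and Shi [CCMS19] as a cheaper alternative to full obliviousness. The adversary sees the access patterns of an algorithm $\mathsf M$, called its *view*, but not its output. The algorithm is $(\epsilon,\delta)$-DO if, for all neighboring inputs $x\sim x'$ and all sets $E$ of views,
$$\Pr[\mathsf{View}^{\mathsf M}(x)\in E]\le e^\epsilon\Pr[\mathsf{View}^{\mathsf M}(x')\in E]+\delta .$$

**Composition through NPDO.** DO places no restriction on the output, so it says nothing about a pipeline of algorithms. Let $\mathsf{Exec}^{\mathsf M}(x)$ be the pair (view, output). Call two such pairs neighbors if the views are equal and the outputs are neighbors, and let $\mathcal N(S)$ be the set of neighbors of elements of $S$. Zhou et al. [ZSCM23] call $\mathsf M$ $(\epsilon,\delta)$-NPDO if, for all $x\sim x'$ and all $S$,
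$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\in S]\le e^\epsilon\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)]+\delta. \tag{1}$$
Throughout, $\delta'\in(0,1)$ and $L:=\ln(1/\delta')$.

**Theorem 1.1** (NPDO composition [ZSCM23, ZZCS24]). *Over finite spaces, NPDO parameters add under composition. Moreover, a pipeline of $k\ge2$ algorithms that are $(\epsilon,\delta)$-NPDO is $(\epsilon\sqrt{2kL}+2k\epsilon^2,\ \delta'+k\delta)$-NPDO.*

**The weakest composable notion.** Condition (1) is a sufficient condition for what a user of $\mathsf M$ needs, namely that $\mathsf M$ can be placed in front of any DO algorithm. We can take that need as a definition.

**Definition 1.2** (Composable DO). *A $(\lambda,\gamma)$-DO successor of $\mathsf M$ is a family $\mathsf K=(\mathsf K_v)$ of $(\lambda,\gamma)$-DO algorithms, one for each view $v$ of $\mathsf M$. The algorithm $\mathsf K\circ\mathsf M$ runs $\mathsf M$, obtaining $(v,y)$, and then runs $\mathsf K_v$ on $y$. The adversary sees both views. We say that $\mathsf M$ is $(\epsilon,\delta)$-CDO if $\mathsf K\circ\mathsf M$ is $(\epsilon+\lambda,\delta+\gamma)$-DO for all $\lambda,\gamma\ge0$ and all $(\lambda,\gamma)$-DO successors $\mathsf K$.*

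The dependence of $\mathsf K$ on $v$ is the usual adaptivity of composition theorems. CDO satisfies basic composition, and it is the weakest refinement of DO that does (Proposition 3.1).

**Question: does basic composition imply advanced composition?** For standard differential privacy (DP), both theorems hold for every private mechanism. For DO, advanced composition has been proved using couplings obtained from (1), and a CDO algorithm need not have such couplings.

> *If all we know is that each stage obeys basic composition, how much privacy can a pipeline of $k$ stages lose?*

### 1.1 Main Result 1: The Composition Law of CDO

Define
$$\Psi:=\min_{0<\beta\le1}\Big\{(1+\beta)\frac{k\epsilon^2}2+\frac L\beta\Big\}=\begin{cases}L+k\epsilon^2&\text{if }k\epsilon^2\le2L,\\ \epsilon\sqrt{2kL}+k\epsilon^2/2&\text{if }k\epsilon^2\ge2L.\end{cases}$$
Without the restriction $\beta\le1$, this would be the usual bound for DP.

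**Theorem 1.3** (Advanced composition for CDO). *Let $\epsilon>0$. A pipeline of $k$ algorithms that are $(\epsilon,\delta)$-CDO is $(\epsilon',\delta'+3k\delta)$-DO, where*
$$\epsilon'=\Psi+(e^{2\epsilon}-1)L+e^{2\epsilon}+3\epsilon+\ln(72(L+1)).$$
*In particular, $\epsilon'\le\epsilon\sqrt{2kL}+k\epsilon^2/2+O(L+1)$ for $\epsilon\le1$.*

The overhead does not grow with $k$. The next theorem shows that it cannot be removed. Let $\epsilon^*(k,\epsilon,\delta')$ be the least $\epsilon'$ such that every pipeline of $k$ algorithms that are $(\epsilon,0)$-CDO is $(\epsilon',\delta')$-DO.

**Theorem 1.4** (Tightness). *Along any sequence of parameters with $\epsilon\to0$, $\delta'\to0$ and $k\epsilon$ bounded away from $0$,*
$$\epsilon^*(k,\epsilon,\delta')=(1+o(1))\cdot\begin{cases}k\epsilon&\text{if }k\le L/\epsilon,\\ L+k\epsilon^2&\text{if }L/\epsilon\le k\le2L/\epsilon^2,\\ \epsilon\sqrt{2kL}+k\epsilon^2/2&\text{if }k\ge2L/\epsilon^2.\end{cases}$$
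*Moreover, for all $k\ge2$ and $\epsilon\in(0,1]$, some such pipeline has views at total variation distance $\Omega(\min\{1,k\epsilon\})$ on two neighboring inputs.*

For example, $1/\epsilon$ NPDO stages lose $O(\sqrt{\epsilon L})$, whereas $1/\epsilon$ CDO stages can lose $1-o(1)$. With $2L/\epsilon^2$ or more stages, the two worst cases agree to first order.

**Challenges and technical highlight.** The proof of Theorem 1.1 reduces NPDO to standard DP. Theorem 1.4 rules out such a reduction for CDO, so we use different ideas.

1. *CDO violates NPDO only through overlap.* We bound the violation of (1) in terms of the mass that the two executions place on each other's side of a cut (Lemma 3.3). Overlap also helps privacy, since executions that have merged reveal nothing further. For a power-law invariant of exponent $\theta<1/2$, we show that this benefit pays for the whole violation.

2. *The exponent $1/2$ is a real barrier.* Consider a stage on the integers that moves $0$ to $2$ with probability $s\approx\epsilon$, and moves each $n\ge1$ to $n+1$ with probability $2s$. This stage is $(\epsilon,0)$-CDO. After $k$ such stages, the inputs $0$ and $1$ are unmoved with probabilities about $e^{-k\epsilon}$ and $e^{-2k\epsilon}$. The state is hidden, however, and the main work is to expose this event using only $o(k)$ further CDO stages.

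### 1.2 Main Result 2: Rényi Orders and a Characterization of NPDO

Zhou et al. [ZZCS24] also prove composition theorems for Rényi divergence of every order. For CDO there is a threshold. Let $\mathsf D^*_\alpha(k,\epsilon)$ be the supremum of the order-$\alpha$ Rényi divergence between the views on neighboring inputs, over pipelines of $k$ algorithms that are $(\epsilon,0)$-CDO.

**Theorem 1.5** (The critical order is 2). *For $1<\alpha<2$ there are constants $C_\alpha,\epsilon_\alpha>0$ such that $\mathsf D_\alpha^*(k,\epsilon)\le k\epsilon^2+C_\alpha$ for all $k$ and all $\epsilon\le\epsilon_\alpha$. For fixed $\alpha\ge2$, as $\epsilon\to0$ and $k\epsilon\to\infty$,*
$$\mathsf D_\alpha^*(k,\epsilon)=\Big(\frac{\alpha-2}{\alpha-1}+o(1)\Big)k\epsilon .$$

Our last theorem identifies what NPDO adds to CDO. Let $\mathsf M^+$ have the same view as $\mathsf M$ and output $(x,\mathsf M(x))$, where $(x,y)\sim(x',y')$ means that $x\sim x'$ and $y\sim y'$. This models a database in which later queries can read the base table as well as a stored result.

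**Theorem 1.6** (Characterization of NPDO). *$\mathsf M$ is $(\epsilon,\delta)$-NPDO if and only if $\mathsf M^+$ is $(\epsilon,\delta)$-CDO.*

### 1.3 Additional Related Work

The closest works are [ZSCM23, ZZCS24]. Chan and Xue [CX25] showed that one pair of couplings is optimal for all divergences at once, and Chan [Cha26] developed a measure-theoretic version. Chan et al. [CSZZ26] proved a composition theorem for interactive neighbor-preserving mechanisms. These works develop neighbor preservation as a sufficient condition. To our knowledge, it has not been asked what composability alone implies, and no bound below $k\epsilon$ was available for CDO.

Guarantees of the CDO type also arise for private preprocessing, as in the graph projections of Aden-Ali et al. [ASS+26]. Necessary conditions for composition have been studied for Pufferfish privacy [BHG+26]. Blanc, Pires and Pitassi [BPP25] derive DP from axioms that include strong composition.

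In program verification, inequality (1) is Sato's relational lifting [Sat16], which Barthe et al. [BEH+17] related to couplings. Sato characterizes it by *pairs* of test functions, and the forward direction of Theorem 1.6 is his argument. CDO uses a *single* test function for both executions, as do the Kantorovich-type liftings of [CGPX14, CMP18]. Our invariant has the form of Mironov's probability preservation inequality [Mir17], which is a Harnack inequality (see [AC23]). The use of randomized response as the extremal mechanism follows [KOV15].

## 2 Preliminaries

We write $[t]_+=\max(t,0)$, and $\overline S$ for the complement of $S$. The Rényi divergence is $\mathsf D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_\omega P(\omega)^\alpha Q(\omega)^{1-\alpha}$.

**Execution model.** All input, output and view spaces are finite. Neighboring relations are reflexive and symmetric. An algorithm has *no output*, or *no view*, if the corresponding space has one element.

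In a *pipeline*, each stage receives the output of the previous stage, and the adversary sees all views. Each stage may be chosen as a function of the earlier views. Our lower bounds do not use this freedom.

For an algorithm $\mathsf M$ and inputs $x\sim x'$, we write $P$ and $Q$ for the laws of $\mathsf{Exec}^{\mathsf M}(x)$ and $\mathsf{Exec}^{\mathsf M}(x')$ on the space $\Omega$ of (view, output) pairs.

## 3 Composable DO

### 3.1 CDO Is the Weakest Composable Notion

A *notion* assigns a class of algorithms to each $(\epsilon,\delta)$. Call it *admissible* if

- it implies DO, and coincides with DO on algorithms with no output; and
- its parameters add in every two-stage pipeline.

NPDO is admissible. Adaptivity reduces to Theorem 1.1 by appending the first view to the first output, which preserves (1).

**Proposition 3.1.** *CDO is admissible, and every admissible notion implies CDO with the same parameters.*

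*Proof.* The successor with no view shows that CDO implies DO. If $\mathsf M$ has no output, then a successor only post-processes its view, so DO implies CDO. Parameters add because $\mathsf K\circ(\mathsf M_2\circ\mathsf M_1)=(\mathsf K\circ\mathsf M_2)\circ\mathsf M_1$.

Now let $\mathsf M$ satisfy an admissible notion, and let $\mathsf K$ be a DO successor. After discarding its output, each $\mathsf K_v$ satisfies the notion. Hence $\mathsf K\circ\mathsf M$ satisfies it with the summed parameters, and is therefore DO with those parameters. □

### 3.2 Test Functions

For $\Lambda\ge1$ and $\gamma\ge0$, call $h:\Omega\to[0,1]$ *$(\Lambda,\gamma)$-smooth* if $h(\omega)\le\Lambda h(\omega')+\gamma$ whenever $\omega\sim\omega'$. Consider the inequality
$$\mathbb E_Ph\le e^\epsilon\Lambda\,\mathbb E_Qh+\gamma+\delta.\tag2$$

**Lemma 3.2.**

1. *If (2) holds for all $x\sim x'$ and all smooth $h$, then $\mathsf M$ is $(\epsilon,\delta)$-CDO.*
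2. *If $\mathsf M$ is $(\epsilon,\delta)$-CDO, then (2) holds for every smooth $h$ whose values at any two neighbors are equal or sum to at most $1$. If $\delta=0$, it holds for every smooth $h$.*

*Proof.* For part 1, take a $(\ln\Lambda,\gamma)$-DO successor and an event $E$. The function $h(v,y)=\Pr[(v,\mathsf{View}^{\mathsf K_v}(y))\in E]$ is smooth, and (2) is the required DO inequality.

For part 2, let the view of $\mathsf K_v(y)$ be a bit with mean $h(v,y)$. Let $p\ne p'$ be the values of $h$ at two neighbors. Then $p\le\Lambda p'+\gamma$, so $p-p'-\gamma\le(\Lambda-1)p'\le(\Lambda-1)(1-p)$. This rearranges to $1-p'\le\Lambda(1-p)+\gamma$. Thus $\mathsf K$ is $(\ln\Lambda,\gamma)$-DO, and (2) follows. When $\delta=0$, apply this to $h/2$, which is $(\Lambda,\gamma/2)$-smooth. □

**Lemma 3.3** (Overlap inequality). *Let $\mathsf M$ be $(\epsilon,\delta)$-CDO, let $\mathcal N(S)\subseteq S'\subseteq\Omega$, and let $0<z\le1$. Then*
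$$P(S)\le e^\epsilon Q(S')+\frac{e^\epsilon}zQ(S)+zP(\overline{S'})+(1+2z)\delta .$$

*Proof.* The function $\mathbf 1_S+z\mathbf 1_{S'}$ takes the values $0$, $z$ and $1+z$. The first and last never occur at neighbors. So $h=(\mathbf 1_S+z\mathbf 1_{S'})/(1+2z)$ is $(1/z,\ z/(1+2z))$-smooth and meets the condition in Lemma 3.2(2). Multiply (2) by $1+2z$ and rearrange. □

### 3.3 Proof of Theorem 1.6

Suppose that $\mathsf M$ is NPDO. Then so is $\mathsf M^+$, because the neighborhood of $\{x\}\times S$ contains $\{x'\}\times\mathcal N(S)$. Every NPDO algorithm is CDO by Lemma 3.2(1), since for smooth $h$,
$$\mathbb E_Ph\le\gamma+\int_0^1P(h>t+\gamma)\,dt\le\gamma+\int_0^1\big(e^\epsilon Q(\Lambda h>t)+\delta\big)\,dt\le e^\epsilon\Lambda\mathbb E_Qh+\gamma+\delta.$$

Conversely, suppose that $\mathsf M^+$ is CDO. Fix distinct inputs $x\sim x'$ and a set $S_0$ of executions of $\mathsf M$. Apply Lemma 3.3 to $\mathsf M^+$ with $S=\{x\}\times S_0$. Let $S'$ consist of $\mathcal N(S)$ together with all executions whose stored input is $x$. Then $Q(S)=P(\overline{S'})=0$ and $Q(S')=\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S_0)]$. Letting $z\to0$ gives (1). □

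## 4 Advanced Composition for CDO

In this section we fix $\epsilon>0$ and
$$\eta\in(0,1),\qquad0<\beta\le(1-\eta)e^{-2\epsilon},\qquad\theta=\frac\beta{1+\beta},\qquad R_*=\frac{72e^{3\epsilon}}{\theta\eta}.\tag3$$

**Lemma 4.1** (One stage). *Let $\mathsf M$ be $(\epsilon,\delta)$-CDO, let $R\ge R_*$, and let $\Delta\ge0$. Suppose that $F:\Omega\to[0,1]$ satisfies $F(\omega)\le(RF(\omega'))^\theta+\Delta$ whenever $\omega\sim\omega'$. Then*
$$\mathbb E_PF\le\big(Re^{(1+\beta)\epsilon^2/2}\,\mathbb E_QF\big)^\theta+\Delta+3\delta .$$

*Proof.* See Appendix A.1. □

**Proof roadmap.** We apply Lemma 3.3 to the level sets of $F$ and integrate. Without the two overlap terms, this would give the Rényi cost of randomized response.

The overlap terms involve $Q$-mass where $F$ is large and $P$-mass where $F$ is small. Mass of the first kind raises $\mathbb E_QF$, which pays for it because $R$ is large. Mass of the second kind lowers $\mathbb E_PF$, which pays for it because $\beta$ is below $1$.

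**Theorem 4.2.** *Let $R=R_*e^{(1+\beta)k\epsilon^2/2}$. For a pipeline of $k$ algorithms that are $(\epsilon,\delta)$-CDO, all $x\sim x'$, and every event $E$,*
$$\Pr[\mathsf{View}(x)\in E]\le\big(R\Pr[\mathsf{View}(x')\in E]\big)^\theta+3k\delta .$$

*Proof.* Let $F_i(v_{\le i},y)$ be the probability of $E$ when the first $i$ views are $v_{\le i}$ and the remaining stages are run on $y$. Put $R_i=R_*e^{(1+\beta)(k-i)\epsilon^2/2}$. We claim that for $y\sim y'$,
$$F_i(v_{\le i},y)\le\big(R_iF_i(v_{\le i},y')\big)^\theta+3(k-i)\delta .$$
For $i=k$ this holds because $F_k$ is an indicator that does not depend on $y$. To pass from $i$ to $i-1$, fix $v_{<i}$ and apply Lemma 4.1 to stage $i$ and the function $(v_i,y)\mapsto F_i(v_{\le i},y)$. The case $i=0$ is the theorem. □

**Proof of Theorem 1.3.** For $b\ge0$, the weighted AM–GM inequality gives
$$(Rb)^\theta=(Re^{L/\beta}b)^\theta(\delta')^{1-\theta}\le\theta Re^{L/\beta}b+\delta'.$$
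So the pipeline is $(\epsilon',\delta'+3k\delta)$-DO with
$$\epsilon'=(1+\beta)k\epsilon^2/2+L/\beta+3\epsilon+\ln(72/\eta).$$
Let $\beta_0$ attain the minimum defining $\Psi$. Take $\eta=1/(L+1)$ and $\beta=\min\{\beta_0,(1-\eta)e^{-2\epsilon}\}$. If $\beta=\beta_0$, we are done. Otherwise
$$L/\beta=e^{2\epsilon}(L+1)\le L/\beta_0+(e^{2\epsilon}-1)L+e^{2\epsilon},$$
which again gives the stated bound. □

## 5 Matching Lower Bounds

In this section a *stage* is an $(\epsilon,0)$-CDO algorithm, with $0<\epsilon\le1$. Integers are neighbors if they differ by at most $1$, and integer spaces are finite intervals large enough to contain every possible output. The identity is a stage, so short pipelines can be padded.

### 5.1 Building Blocks

A *gadget* is a stage $\Gamma$ with no view that maps an integer interval $I$ to integers. Consider a window made of consecutive translates $I+c_1,\dots,I+c_B$, called *blocks*, in which successive blocks share one endpoint. The *tiling* of this window by $\Gamma$ is the following algorithm. On any integer input $n$, let $u_j$ be the point of $I$ nearest to $n-c_j$, and output
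$$n+\sum_{j=1}^B\big(\Gamma(u_j)-u_j\big),$$
using independent runs of $\Gamma$.

**Lemma 5.1.** *The following are stages.*

1. *A stage preceded or followed by a deterministic neighbor-preserving map with no view.*
2. *Several stages run independently on the coordinates of a tuple. Here two tuples are neighbors if they differ in at most one coordinate and are neighbors in that coordinate.*
3. *Any tiling by a gadget.*

*Proof.* Part 1 follows from Proposition 3.1, since such maps are $(0,0)$-CDO. For part 2, condition on the executions in the unchanged coordinates. A smooth function remains smooth in the remaining coordinate, so we can apply (2) there and average.

For part 3, the map $n\mapsto(u_1,\dots,u_B,n-\sum_ju_j)$ is neighbor-preserving. Apply $\Gamma$ to its first $B$ coordinates and then sum all coordinates. Summing is also neighbor-preserving. □

Unary encoding and counting ones are both neighbor-preserving. So by part 1, all our pipelines can be realized on bit strings under Hamming adjacency.

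**Lemma 5.2.** *The following are gadgets. Each outputs its input $u$ unless it jumps.*

- *$\mathsf{Spread}_J$, for an integer $1\le J\le1/(10\epsilon)$. An input $u\in[-J,J]$ jumps to $\pm12J$ with probability $\frac{5\epsilon J}2\big(1\pm\frac u{10J}\big)$.*
- *$\mathsf{Push}_{D,G}$, for integers $D,G\ge1$. Put $s=\epsilon/(1+(G+1)\epsilon)$. An input $u\in[0,D]$ jumps to $D+G$ with probability $G(G+1)s/(D+G-u)$.*

*Proof.* See Appendix A.2. □

### 5.2 Exposing the Hidden State

**Lemma 5.3** (Readout). *There are absolute constants $C,c>0$ with the following property. For all integers $B,J\ge1$, some pipeline of at most $1+16/(\epsilon J)$ stages has as its view a sign. On every input $n$ with $|n|\ge2BJ$, this sign equals the sign of $n$ except with probability $Ce^{-cB}$.*

*Proof.* Put $B_i=2^iB$, $J_i=2^iJ$ and $W_i=B_iJ_i$. Let $i_*\ge0$ be the first index with $J_{i_*}>1/(10\epsilon)$.

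For $i=0,\dots,i_*-1$, level $i$ tiles $[-W_i,W_i]$ by $B_i$ blocks of $\mathsf{Spread}_{J_i}$, and repeats this stage $\lceil7/(\epsilon J_i)\rceil\le8/(\epsilon J_i)$ times. The last stage has no output, and on input $n$ shows $+$ with probability $1/(1+e^{-\epsilon n})$. It is $(\epsilon,0)$-DO, hence a stage. The number of stages is as claimed.

By symmetry, suppose that level $i$ starts at a state of at least $2W_i$. While the state is at least $W_i$, each stage adds $B_i$ independent copies of $Y=\mathsf{Spread}_{J_i}(J_i)-J_i$. We have
$$\mathbb EY=\epsilon J_i^2,\qquad|Y-\mathbb EY|\le14J_i,\qquad\mathbb EY^2\le5\epsilon J_i(13J_i)^2 .$$
Sample all the copies for this level in advance. Their total mean is at least $7W_i$, and their total variance is at most $6760B_iJ_i^2$. By Bernstein's maximal inequality, some partial sum falls $W_i$ below its mean with probability at most
$$\exp\Big(-\frac{W_i^2}{2(6760B_iJ_i^2+14J_iW_i/3)}\Big)\le e^{-cB_i},$$
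for an absolute constant $0<c\le1/5$. Outside this event, the state stays at least $W_i$ and ends at or above $8W_i=2W_{i+1}$.

If all levels succeed, the last stage receives $n\ge2W_{i_*}\ge B_{i_*}/(5\epsilon)$, and errs with probability at most $e^{-B_{i_*}/5}$. The total error is at most $\sum_{i\ge0}e^{-c2^iB}\le Ce^{-cB}$. □

**Corollary 5.4.** *For $k\ge2$, some $k$-stage pipeline on $\{0,1\}$ has an event whose probabilities $p_0,p_1$ on the two inputs satisfy $p_0-p_1=\Omega(\min\{1,k\epsilon\})$.*

*Proof.* Take a constant $B$ with $Ce^{-cB}\le1/4$, and take $J=\lceil32/(k\epsilon)\rceil$. The readout has at most $1+k/2\le k$ stages. The probability that it shows $-$ drops by at least $1/2$ between the inputs $-2BJ$ and $2BJ$. So it drops by at least $1/(8BJ)$ between two consecutive integers. Translate $\{0,1\}$ onto this pair. □

### 5.3 Three Attacks

In each of the next three lemmas, $\epsilon\to0$ and the pipeline has input space $\{0,1\}$. We write $a$ and $b$ for the probabilities of an event of the view on the inputs $0$ and $1$.

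**Lemma 5.5** (Bounded budget). *Suppose that $k\epsilon\to T\in(0,\infty)$, and fix $\zeta\in(0,1)$. There are $k$-stage pipelines and events with $\liminf a>0$ and $\liminf\ln(a/b)\ge(1-\zeta)T-\zeta$.*

*Proof.* Apply Corollary 5.4 with $k_2=\lceil\zeta k\rceil$ stages. Then $p_0$ is bounded away from $0$, and $p_1/p_0\le\xi$ for a constant $\xi\in(0,1)$ depending only on $\zeta$ and $T$. Put $T'=(1-\zeta)T$. Choose a constant $G$, and then a constant $N$, so large that
$$e^{-(G+1)T'(1-\xi^G)}+\xi^N\le e^{-(G+1)T'+\zeta}.$$

First run $k_1=k-k_2$ stages of $\mathsf{Push}_{1,G}$, tiled on the single block $[0,1]$. In each stage, state $0$ stays with probability $1-Gs$, and a positive state increases by $G$ with probability $(G+1)s$.

Map the resulting state $n$ to the bits $\mathbf 1[n\ge1],\dots,\mathbf 1[n\ge N]$. Run the $k_2$-stage pipeline on all these bits in parallel, as Lemma 5.1 permits. Our event is that the event of Corollary 5.4 occurs in every copy. Given $n$, its probability is $p_0^N(p_1/p_0)^{\min(n,N)}$. Therefore
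$$a\ge p_0^N(1-Gs)^{k_1},\qquad b\le p_0^N\Big[\big(1-(G+1)s(1-\xi^G)\big)^{k_1}+\xi^N\Big].$$
Since $k_1s\to T'$, both claims follow. □

**Lemma 5.6** (Large budget). *Suppose that $T\to\infty$. There are pipelines of $(1+o(1))T/\epsilon$ stages and events with $a\ge e^{-(1+o(1))T}$ and $b\le e^{-(2-o(1))T}$.*

*Proof.* Put $s=\epsilon/(1+2\epsilon)$ and $D=\lceil T^{1/3}\rceil$. The pipeline has three phases.

*Phase 1.* Run $k_1=\lceil T/s\rceil$ stages of $\mathsf{Push}_{1,1}$, tiled on $[0,1]$. Input $0$ remains at $0$ with probability $(1-s)^{k_1}=e^{-(1+o(1))T}$. Input $1$ moves to $1+X$, where $X\sim\mathrm{Bin}(k_1,2s)$. By Markov's inequality,
$$\Pr[X\le D^2]\le T^{D^2}\,\mathbb E[T^{-X}]\le T^{D^2}e^{-2(T-1)}=e^{-(2-o(1))T}.$$

*Phase 2.* Run $k_2=\lceil T/(s\sqrt D)\rceil$ stages, each tiling $[0,D^2]$ by $D$ blocks of $\mathsf{Push}_{D,1}$. State $0$ remains at $0$ with probability
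$$\big(1-2s/(D+1)\big)^{Dk_2}\ge(1-2s)^{k_2}=e^{-o(T)}.$$
A state of at least $D^2$ increases by $\mathrm{Bin}(Dk_2,2s)$, whose mean is at least $2T\sqrt D$. By the Chernoff bound, it reaches $T\sqrt D$ except with probability $e^{-T\sqrt D/4}$.

*Phase 3.* Put $B=\lfloor T\sqrt D/4\rfloor$. Subtract $2B$ from the state and run the readout with $J=1$. Its error is $e^{-\Omega(T\sqrt D)}$, both for state $0$ and for states of at least $T\sqrt D$.

The event that the readout shows $-$ has the stated probabilities. Phases 2 and 3 use $o(T/\epsilon)$ stages. □

The third attack is the standard one, and we include it for completeness.

**Lemma 5.7** (Randomized response). *Fix $\beta\in[0,1]$, and suppose that $V=k\epsilon^2/2\to\infty$. There are $k$-stage pipelines that output their input, and events, with $a\ge e^{-(\beta^2+o(1))V}$ and $\ln(a/b)\ge(1+2\beta-o(1))V$. If $\beta=0$, then $a\ge1/2$.*

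*Proof.* Each stage passes its bit on, and shows a copy that is correct with probability $e^\epsilon/(1+e^\epsilon)$. This is $(\epsilon,0)$-NPDO, hence a stage.

Let $\ell$ be the log-likelihood ratio of the views on the inputs $0$ and $1$. On input $0$,
$$\ln\mathbb Ee^{\beta\ell}=k\ln\frac{\cosh((\beta+\frac12)\epsilon)}{\cosh(\epsilon/2)}=(\beta+\beta^2+o(1))V.$$
Tilt this law by $e^{\beta\ell}$. Under the tilted law, $\ell$ has mean $k\epsilon\tanh((\beta+\frac12)\epsilon)=(1+2\beta+o(1))V$ and variance at most $2V$. The event that $\ell$ is within $2\sqrt V$ of this mean has tilted probability at least $1/2$. Undoing the tilt gives the bound on $a$. The value of $\ell$ on the event gives the bound on $a/b$. □

### 5.4 Proof of Theorem 1.4

The statement about total variation is Corollary 5.4.

The three-case expression equals $(1+o(1))\min\{k\epsilon,\Psi\}$, because $L\le\Psi\le L+k\epsilon^2$. Proposition 3.1 gives $\epsilon^*\le k\epsilon$. Theorem 1.3 gives $\epsilon^*\le\Psi+o(L)=(1+o(1))\Psi$. This proves the upper bound.

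For the lower bound, any event with $a>\delta'$ gives
$$\epsilon^*\ge\ln(a/b)+\ln(1-\delta'/a).$$
Put $V=k\epsilon^2/2$. Passing to subsequences, we may assume that $k\epsilon$ and $V/L$ converge in $[0,\infty]$. Fix $\zeta\in(0,1)$. In every case below, $\delta'/a\to0$.

1. *$k\epsilon$ has a finite limit.* The target is $k\epsilon$, and Lemma 5.5 applies.

2. *$k\epsilon\to\infty$ and $V/L\to0$.* The target is asymptotic to $\min\{k\epsilon,L\}$. Apply Lemma 5.6 with $T=(1-\zeta)\min\{k\epsilon,L\}$.

3. *$V/L\to v\in(0,\infty)$.* Put $\beta=\min\{1,v^{-1/2}\}$. The target is asymptotic to $(1+2\beta)V+(1-\beta^2v)L$. Run Lemma 5.7 for $\lfloor(1-\zeta)k\rfloor$ stages. If $v<1$, follow it by Lemma 5.6 with $T=(1-\zeta)(1-\beta^2v)L$, which takes $O(L/\epsilon)=o(k)$ stages. The two events are independent given the input. Their intersection has $a\ge e^{-(1-\zeta+o(1))L}$, and $\ln(a/b)$ is at least $1-\zeta-o(1)$ times the target.

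4. *$V/L\to\infty$.* The target is asymptotic to $V$. Apply Lemma 5.7 with $\beta=0$.

Letting $\zeta\to0$ completes the proof. □

## 6 CDO Composition for Rényi Divergence

**Proof of Theorem 1.5.** Let $\mathcal P,\mathcal Q$ be the laws of the pipeline's view on neighboring inputs, and let $\ell=\ln(\mathcal P/\mathcal Q)$.

Suppose that $\alpha<2$. Fix $\beta\in(\alpha-1,1)$ and $\eta=(1-\beta)/2$, so that (3) holds for small $\epsilon$. The event $E=\{\ell>\tau\}$ has $\mathcal Q(E)\le e^{-\tau}\mathcal P(E)$, so Theorem 4.2 gives $\mathcal P(E)\le(Re^{-\tau})^\beta$. Integrating this tail,
$$\mathbb E_{\mathcal P}\,e^{(\alpha-1)\ell}\le R^{\alpha-1}\frac\beta{\beta-\alpha+1}.$$
Since $\ln R\le k\epsilon^2+\ln R_*$, the first claim follows.

Now suppose that $\alpha\ge2$. Basic composition gives $\ell\le k\epsilon$. So for every fixed $\alpha'\in(1,2)$,
$$(\alpha-1)\mathsf D_\alpha^*\le(\alpha-\alpha')k\epsilon+(\alpha'-1)\mathsf D^*_{\alpha'}=(\alpha-\alpha'+o(1))k\epsilon .$$
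Letting $\alpha'\to2$ gives the upper bound. For the lower bound, apply Lemma 5.6 with $T=(1-\zeta)k\epsilon$. By data processing,
$$(\alpha-1)\mathsf D^*_\alpha\ge\ln(a^\alpha b^{1-\alpha})\ge(\alpha-2-o(1))T,$$
and we let $\zeta\to0$. □

## A Deferred Proofs

### A.1 Proof of Lemma 4.1

Put $\rho=e^\epsilon$, $H=[F-\Delta]_+$ and $U=(RF)^\theta$. The hypothesis gives $H(\omega)\le U(\omega')$ for neighbors. Hence, for $t\ge0$,
$$\mathcal N(\{H>t\})\subseteq\{U>t\},\qquad\mathcal N(\{U\le t\})\subseteq\{H\le t\}.\tag4$$
Define
$$\Phi=\frac{\rho^{1+\beta}+\rho^{-\beta}}{\rho+1}=\frac{\cosh((\beta+\frac12)\epsilon)}{\cosh(\epsilon/2)}.$$
Since $0\le(\ln\cosh)'(t)\le t$ for $t\ge0$, we have $1\le\Phi\le e^{\beta(1+\beta)\epsilon^2/2}$.

We will show that for every $a\in(0,1]$,
$$\mathbb E_PH\le\theta a^{1-1/\theta}R\,\mathbb E_QF+(1-\theta)a\Phi+3\delta.\tag5$$
For $a=(R\,\mathbb E_QF/\Phi)^\theta$, this reads $\mathbb E_PH\le a\Phi+3\delta$. That conclusion is trivial if $a>1$, and follows by a limit if $a=0$. The lemma follows, because $\mathbb E_PF\le\mathbb E_PH+\Delta$ and $\Phi^{1-\theta}\le e^{\theta(1+\beta)\epsilon^2/2}$.

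**Step 1: level sets.** Fix $a\in(0,1]$. For $t\ge0$, put
$$p(t)=P(H>t),\qquad q(t)=Q(U>t),\qquad w(t)=(t/a)^{1/\beta}.$$
Integrals without limits are over $[0,\infty)$. Since $1+1/\beta=1/\theta$,
$$\int_0^uw=\theta a(u/a)^{1/\theta},\qquad\int[c-w]_+=(1-\theta)ac^{1+\beta}\quad(c>0).\tag6$$
In particular, $\int p=\mathbb E_PH$ and $\int wq=\theta a^{1-1/\theta}R\,\mathbb E_QF$.

Define weights $\mu(t),\nu(t)\ge0$ by
$$(\mu,\nu)=\begin{cases}(0,w)&\text{if }w\le1/\rho,\\ \big(\frac{\rho w-1}{\rho^2-1},\frac{\rho-w}{\rho^2-1}\big)&\text{if }1/\rho\le w\le\rho,\\ (1,0)&\text{if }w\ge\rho.\end{cases}$$
They satisfy $\mu+\rho\nu\le1$. Put $\psi=([\rho-w]_++[1-\rho w]_+)/(\rho+1)$. Expanding in each of the three ranges gives the identity
$$p-wq=\psi+\mu(p-\rho q)+\nu\big((1-q)-\rho(1-p)\big)-[1-\rho w]_+(1-p)-[w-\rho]_+q .$$
For $t\ge1$ we have $p=0$ and $w\ge1$. There the right side remains an upper bound on $p-wq$ after the $\mu$ and $\nu$ terms are removed.

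By (6), $\int\psi=(1-\theta)a\Phi$. So (5) follows once we prove
$$I_\mu+I_\nu\le I_P+I_Q+3\delta,\tag7$$
where
$$I_\mu=\int_0^1\mu(p-\rho q),\qquad I_\nu=\int_0^1\nu\big((1-q)-\rho(1-p)\big),$$
$$I_P=\int[1-\rho w]_+(1-p),\qquad I_Q=\int[w-\rho]_+q .$$

We also need the integral of $\nu$. Since $\nu=([\rho-w]_+-\rho[1-\rho w]_+)/(\rho^2-1)$, equation (6) and the convexity of $\sinh$ on $[0,\infty)$ give
$$\int\nu=(1-\theta)a\,\frac{\sinh(\beta\epsilon)}{\sinh\epsilon}\le(1-\theta)a\beta.\tag8$$

**Step 2: the benefit of overlap.** Set
$$m=\frac{\eta a}{6\rho},\qquad Z=\{F>m\},\qquad\sigma=P(\overline Z),\qquad r=\mathbb E_Q[F\mathbf 1_Z].$$
Note that $Q(Z)\le r/m$. For $t\ge m$ we have $\{H>t\}\subseteq Z$, and so $1-p(t)\ge\sigma$. By (6),
$$I_P\ge\sigma\big((1-\theta)a\rho^{-\beta}-m\big).\tag9$$

Next, fix a point of $Z$ and put $X=(U/a)^{1/\theta}$. As $a\le1$ and $\theta\le1/2$,
$$X\ge RF/a^2\ge R\eta/(6\rho)\ge8\rho^2 .$$
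Define $t_0$ by $w(t_0)=2\rho$. Then $(t_0/a)^{1/\theta}=(2\rho)^{1+\beta}\le4\rho^2$, so
$$w(U)>2\rho\quad\text{on }Z.\tag{10}$$
Moreover, on $Z$,
$$\int_0^U[w-\rho]_+\ge\frac12\int_{t_0}^Uw\ge\frac{\theta a}2(X-4\rho^2)\ge\frac{\theta aX}4\ge\frac{\theta RF}{4a}.$$
Taking expectations under $Q$ and using $R\ge R_*$,
$$I_Q\ge\frac{\theta Rr}{4a}\ge\frac{3\rho r}m.\tag{11}$$

**Step 3: the cost of overlap.** If $\mu(t)>0$, then $t>a\rho^{-\beta}\ge m$. By (4), we can apply Lemma 3.3 with $S=\{H>t\}$, $S'=\{U>t\}\cup Z$ and $z=m$. This gives
$$p-\rho q\le\rho Q(Z)+\frac\rho mQ(H>t)+m\sigma+3\delta .$$
Since $\int_m^1Q(H>t)\,dt\le r$,
$$I_\mu\le\frac{2\rho r}m+m\sigma+3\delta\int_0^1\mu.\tag{12}$$

If $\nu(t)>0$, then $w(t)<\rho$, so $\{U\le t\}\subseteq\overline Z$ by (10). Apply Lemma 3.3 with $P$ and $Q$ exchanged, taking $S=\{U\le t\}$, $S'=\{H\le t\}\cup\overline Z$ and $z=1$. Here
$$P(S)\le\sigma,\qquad P(S')\le1-p+\sigma\mathbf 1[t<m],\qquad Q(\overline{S'})\le r/m.$$
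Therefore
$$(1-q)-\rho(1-p)\le\rho\sigma\big(1+\mathbf 1[t<m]\big)+\frac rm+3\delta .$$
Using (8) and $\rho\nu\le1$,
$$I_\nu\le\sigma\big((1-\theta)a\rho\beta+m\big)+\frac rm+3\delta\int_0^1\nu.\tag{13}$$

**Step 4: comparison.** Combining (9), (11), (12) and (13) with $\mu+\nu\le1$,
$$I_\mu+I_\nu-I_P-I_Q\le\sigma\Big(3m-(1-\theta)a(\rho^{-\beta}-\rho\beta)\Big)+\frac{(1-\rho)r}m+3\delta .$$
By (3), $\rho^{-\beta}-\rho\beta\ge\eta/\rho$ and $1-\theta\ge1/2$. So the coefficient of $\sigma$ is at most $3m-\eta a/(2\rho)=0$. The term in $r$ is also nonpositive. This proves (7), and hence the lemma. □

### A.2 Proof of Lemma 5.2

**A sufficient condition.** Suppose that input $u$ jumps to target $y$ with probability $\pi_u(y)$, and let $\bar\pi_u=\sum_y\pi_u(y)$. Suppose that for each ordered pair with $|u-u'|=1$, there are an integer $d\ge1$ and a number $\kappa\ge0$ such that all targets are within distance $d$ of $u'$, and

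- (a) $\Lambda^{d-1}\sum_y[\pi_u(y)-\Lambda\pi_{u'}(y)]_+\le\kappa$ for all $\Lambda\ge1$;
- (b) $d\kappa\le\bar\pi_u$;
- (c) $1-\bar\pi_u+\kappa\le e^\epsilon(1-\bar\pi_{u'})$.

We claim that the algorithm is then a gadget. Let $h$ be $(\Lambda,\gamma)$-smooth. Iterating smoothness gives $h(y)\le\Lambda^{d-1}(\Lambda h(u')+d\gamma)$ at each target. Let $P,Q$ be the output laws on $u,u'$. By (a),
$$\mathbb E_Ph\le(1-\bar\pi_u)\big(\Lambda h(u')+\gamma\big)+\Lambda\sum_y\pi_{u'}(y)h(y)+\kappa\big(\Lambda h(u')+d\gamma\big).$$
By (b) and (c), this is at most $e^\epsilon\Lambda\,\mathbb E_Qh+\gamma$. Lemma 3.2(1) proves the claim.

**The gadget $\mathsf{Spread}_J$.** The total jump probability is $\pi=5\epsilon J\le1/2$ for every input. Take $d=13J$ and $\kappa=\pi/d=5\epsilon/13$. Condition (b) is an equality. Condition (c) holds because $\kappa\le\epsilon/2\le(e^\epsilon-1)(1-\pi)$.

Only one target has $\pi_u(y)>\pi_{u'}(y)$. For this target the difference is $\pi/(20J)$, and $\pi_{u'}(y)\ge0.45\pi$. Put $t=d(\Lambda-1)$, so that $\Lambda^{d-1}\le e^t$. The left side of (a) is then at most
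$$\kappa\,e^t\,[0.65-0.45t]_+\le0.45\,e^{4/9}\kappa<\kappa .$$

**The gadget $\mathsf{Push}_{D,G}$.** There is one target, and we write $\pi_u$ for its probability. We have $\pi_u\le(G+1)s<1$.

If $u=u'+1$, take $d=D+G-u'$, so that $\pi_{u'}=\pi_u(d-1)/d$. Take $\kappa=\pi_u/d=\pi_u-\pi_{u'}$. Conditions (b) and (c) are immediate. Condition (a) holds because $\Lambda^{d-1}(1-\Lambda(d-1)/d)$ is nonincreasing for $\Lambda\ge1$ and equals $1/d$ at $\Lambda=1$.

If $u=u'-1$, take the same formula for $d$ and take $\kappa=0$. Conditions (a) and (b) hold because $\pi_u\le\pi_{u'}$. Since $d\ge G$,
$$\pi_{u'}-\pi_u=\frac{G(G+1)s}{d(d+1)}\le s=\epsilon\big(1-(G+1)s\big)\le(e^\epsilon-1)(1-\pi_{u'}),$$
which is (c). □
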